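\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pyr}{\mathit{pyramid}}
\newcommand{\profit}{\mathit{profit}}

\title{Chinampas as Stacks of Maximal Pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the topological classification of chinampas of Dolores-Cuenca et al. The setting is a directed path whose nodes fire when they are stimulated or when two signals reach them together. There are finitely many stimuli, and each helps to trigger another firing. We show that, if the triggered firings form a connected diagram, then the maximal pyramids of the diagram cover it, and they can be listed so that each one after the first is stacked into an earlier one. The proof rests on one local exchange in a path, the classical diamond argument. It does not use the other two conditions that define a chinampa, non-redundancy and nonnegative profit. We then recover the top pyramid of a chinampa and the known counts for profits zero and one.
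\end{abstract}

\section{Introduction}

In a network of neurons, the arrival time of a signal can matter as much as its strength. Two signals that reach a neuron together may make it fire when neither would do so alone, and so a few well-timed stimuli can set off a long chain of firings. Izhikevich named the resulting patterns polychronous groups \cite{izh}.

Dolores-Cuenca et al.\ \cite{chin} studied these patterns on the network $1\to 2\to\cdots\to n$. Their chinampas record the connected patterns in which no stimulus is wasted and the triggered firings are at least as many as the stimuli. The basic pattern is the pyramid, produced by stimulating consecutive nodes at once. Two questions arise about the shape of a general chinampa:

\begin{itemize}
\item Do all of its firings lead to a single final firing?
\item How is it assembled from pyramids?
\end{itemize}

The classification theorem \cite[Theorem 4.6]{chin} states that every chinampa is a sequence of stacked pyramids. Its proof, the only one we know of, describes how a pyramid grows next to an extra stimulus and how adjacent pyramids merge. It then locates the final firing, uses the profit to find a top pyramid, and appeals to connectedness for the remaining pyramids.

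We answer the first question directly, by pushing a path upward one vertex at a time. The second answer then follows from the definition of stacking. The exchange that we use is the diamond argument of rewriting theory, and Proposition~\ref{prop:spike} is an instance of Newman's lemma \cite{newman}; we include its short proof. Two ideas come from \cite{chin}: to work upward from a path of secondary vertices (Proposition 4.2 there), and to prefer the largest available pyramid (Remark 4.1 there). No result of either paper is assumed.

Section~\ref{sec:diagrams} fixes the definitions. Section~\ref{sec:chinampas} contains the whole proof of the classification (see Theorem~\ref{thm:main}). In Section~\ref{sec:comb}, which that proof does not need, we derive the top pyramid and the counts for profits zero and one.

\section{Base and Activation Diagrams}\label{sec:diagrams}

In this section, we recall the model of \cite{chin}. Each node of the path sends its signal to itself and to the next node, with a delay of one unit, and the threshold is two.

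\subsection{Base Diagram}

The \textbf{base diagram} of the path with $n$ nodes has a vertex $(r,t)$ for each position $1\le r\le n$ and each integer time $t\ge 0$. Its edges are
\[
(r,t)\to(r,t+1)\qquad\text{and, for } r<n,\qquad (r,t)\to(r+1,t+1).
\]
We draw time upward. If $u\to v$, then $u$ is an \textbf{input} of $v$. Thus, $(r,t)$ has two inputs when $r\ge2$ and $t\ge1$, and fewer otherwise.

\subsection{Activation Diagram}

An \textbf{activation diagram} is given by a finite, nonempty set of \textbf{primary} vertices. By recursion on time, a vertex is \textbf{secondary} if it has two inputs and each is primary or secondary. A vertex of either kind is \textbf{activated}. In other words, the secondary vertices are produced by the rule
\begin{equation}\label{eq:rule}
(r,t)\text{ and }(r+1,t)\text{ are activated}\quad\Longrightarrow\quad (r+1,t+1)\text{ is secondary}.
\end{equation}
Only finitely many vertices are activated, because after the last primary vertex the leftmost activated position moves right at every step. As in \cite{chin}, we assume throughout that every primary vertex is an input of some secondary vertex.

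The diagram is \textbf{connected} if any two secondary vertices are joined by a path of secondary vertices, where edges may be crossed in either direction. It is \textbf{non-redundant} if no vertex is both primary and secondary.

\section{Chinampas}\label{sec:chinampas}

The \textbf{profit} of an activation diagram is its number of secondary vertices less its number of primary vertices. A \textbf{chinampa} is a connected, non-redundant activation diagram of nonnegative profit.

The \textbf{pyramid} of length $l\ge2$ that starts at $(i,t)$ is the set of vertices
\[
\pyr(l,i,t)=\{(r,t+s) : 0\le s\le l-1,\ \ i+s\le r\le i+l-1\}.
\]
Its \textbf{base} is the part with $s=0$, and its \textbf{pyramidion} is its unique latest vertex. Two pyramids with the same pyramidion are nested. A \textbf{pyramid of} a diagram $C$ is one whose base is activated in $C$. By \eqref{eq:rule}, all its vertices above the base are then secondary. It is \textbf{maximal} if no other pyramid of $C$ contains it.

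A pyramid $P$ of $C$ is \textbf{stacked into} a pyramid $Q$ of $C$ if $P\not\subseteq Q$ and the pyramidion of $P$ is a secondary vertex of $Q$ different from the pyramidion of $Q$. Here ``secondary'' refers to $C$, so that this vertex may be in the base of $Q$, as in \cite[Figure 9]{chin}.

\subsection*{The Topological Description of a Chinampa}

We first show that all activity leads to one vertex.

\begin{proposition}\label{prop:spike}
Let $C$ be a connected activation diagram, and let $z$ be a secondary vertex of maximum time. From every activated vertex there is a directed path to $z$ whose vertices after the first are secondary. In particular, every activated vertex other than $z$ is earlier than $z$ and is an input of a secondary vertex. We call $z$ the \textbf{spike}.
\end{proposition}

\begin{proof}
A primary vertex is an input of a secondary one, so it is enough to start at a secondary vertex $v\ne z$. Among the shortest paths of secondary vertices from $v$ to $z$, take one with the largest sum of times. Its last step goes up, by the choice of $z$. If some step went down, then the path would contain three consecutive vertices $a\leftarrow u\to b$, with $a\neq b$ since it is shortest. Write $u=(r,t)$, so that $\{a,b\}=\{(r,t+1),(r+1,t+1)\}$. By \eqref{eq:rule}, the vertex $u'=(r+1,t+2)$ is secondary, and its inputs are $a$ and $b$ (see Figure~\ref{fig:main}a). Replacing $u$ by $u'$ keeps the length and increases the sum of times, a contradiction. Hence every step goes up.
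\end{proof}

\begin{theorem}[Topological classification of chinampas]\label{thm:main}
Let $C$ be a chinampa or, more generally, a connected activation diagram. List its maximal pyramids as $P_1,\dots,P_m$, so that the times of their pyramidia do not increase. Then:
\begin{enumerate}
\item[(a)] A vertex is activated if and only if it belongs to some $P_k$, and it is secondary if and only if it belongs to some $P_k$ and lies above its base.
\item[(b)] Each $P_k$ with $k\ge2$ is stacked into some $P_j$ with $j<k$.
\end{enumerate}
\end{theorem}

\begin{proof}
A secondary vertex $w$ and its two inputs form a pyramid of $C$ of length two. Choose a maximal pyramid $Q(w)$ containing it. Then $w$ lies above the base of $Q(w)$, and every primary vertex belongs to some $Q(w)$. This gives both ``only if'' statements in (a), and their converses hold for every pyramid of $C$.

The spike $z$ is the unique latest activated vertex, so it is the pyramidion of $Q(z)$. No other maximal pyramid has this pyramidion, and therefore $P_1=Q(z)$. For $k\ge2$, the pyramidion $v$ of $P_k$ is thus a secondary vertex different from $z$. By Proposition~\ref{prop:spike}, it is an input of a secondary vertex $w$. The pyramid $P_j=Q(w)$ contains both $v$ and the later vertex $w$, so $v$ is not its pyramidion and $j<k$. Finally, $P_k\not\subseteq P_j$ because $P_k$ is maximal.
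\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}{c@{\hspace{2cm}}c}
\begin{tikzpicture}[scale=1.3,>=stealth]
\node (u) at (0,0) {$u$};
\node (a) at (0,1) {$a$};
\node (b) at (1,1) {$b$};
\node (x) at (1,2) {$u'$};
\draw[->] (u)--(a);
\draw[->] (u)--(b);
\draw[->,dashed] (a)--(x);
\draw[->,dashed] (b)--(x);
\end{tikzpicture}
&
\begin{tikzpicture}[scale=0.75]
\draw[fill=black!10] (2,1)--(5,1)--(5,4)--cycle;
\draw[fill=black!10] (1,0)--(2,0)--(2,1)--cycle;
\draw[fill=black!10] (4,0)--(5,0)--(5,1)--cycle;
\foreach \x/\y in {2/1,5/1,3/2,4/2,5/2,4/3,5/3,5/4}
  {\fill (\x,\y) circle (0.1);}
\foreach \x/\y in {1/0,2/0,4/0,5/0,3/1,4/1}
  {\fill (\x,\y) circle (0.1); \draw (\x,\y) circle (0.2);}
\node[right] at (5.1,4) {$z$};
\end{tikzpicture}\\
(\textbf{a})&(\textbf{b})
\end{tabular}
\caption{(\textbf{a}) The exchange in Proposition~\ref{prop:spike}. (\textbf{b}) A chinampa of profit two with its three maximal pyramids shaded. The circled vertices are primary.}
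\label{fig:main}
\end{figure}

\begin{remark}
The pyramids in Theorem~\ref{thm:main} are determined by $C$. Conversely, they determine a chinampa: part (a) gives its activated and secondary vertices, and by non-redundancy the activated vertices that are not secondary are the primary ones. They also respect the convention of \cite[Remarks 4.1 and 4.3]{chin} that adjacent pyramids are merged. Indeed, an activated vertex immediately to the left or right of a base would extend it to the base of a larger pyramid.
\end{remark}

\begin{example}
The maximal pyramids in Figure~\ref{fig:main}b are $\pyr(4,2,1)$, $\pyr(2,1,0)$, and $\pyr(2,4,0)$. Both short ones are stacked into the long one. Any covering by pyramids of this chinampa must use the short ones, and their pyramidia have the same time. Hence we cannot require $j=k-1$ in Theorem~\ref{thm:main}. The sequences of \cite{chin} branch in the same way (see the roots in Section 7 there).
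\end{example}

\section{Combinatorial Description of Chinampas}\label{sec:comb}

We now use Proposition~\ref{prop:spike} to recover some further results of \cite{chin}. Let $C$ be connected, with its spike at time $\tau$. No activated vertex lies to the right of the spike, since no edge points left. We call the set of activated vertices with time $s$ the \textbf{row} $s$, and a maximal block of consecutive vertices in a row a \textbf{run}. By Proposition~\ref{prop:spike}, row $\tau$ is the spike alone, no row between a nonempty row and the spike is empty, and
\begin{equation}\label{eq:rows}
\text{for $s<\tau$, row $s$ is the set of inputs of the secondary vertices of row $s+1$.}
\end{equation}

\subsection{Profit and the Top Pyramid}

\begin{lemma}\label{lem:profit}
If $C$ is connected and non-redundant, then $\profit(C)+1$ is the number of pyramids of $C$ of length three, maximal or not.
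\end{lemma}

\begin{proof}
The profit is twice the number of secondary vertices less the number of activated vertices. A run of $k$ vertices produces $k-1$ secondary vertices, so it contributes $2(k-1)-k=k-2$. The spike contributes $-1$. By \eqref{eq:rows}, every other run has $k\ge2$, and so contains exactly $k-2$ bases of length three.
\end{proof}

The next statement is \cite[Proposition 4.5]{chin}, together with the description of what lies above the top pyramid.

\begin{proposition}\label{prop:top}
Among the maximal pyramids of length at least three in a chinampa, there is a unique one $T$ with the latest base, the \textbf{top pyramid}. Either its pyramidion is the spike, or $T$ leads to the spike through a chain of pyramids of length two, each stacked into the next.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:profit}, some row has at least three vertices. Let $s$ be the latest such row. By \eqref{eq:rows}, a nonempty row just below a single run of at most two vertices is a single run of two or three. Descending from the spike, we find that rows $\tau-1,\dots,s+1$ are runs of two and that row $s$ is a run of three.

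Let $T$ be a maximal pyramid containing the pyramid based on row $s$, and let $b\le s$ be the time of its base. By \eqref{eq:rows}, all the rows $s,s-1,\dots,b$ lie in $T$. Every pyramid of length at least three has its base at a time at most $s$. If that time is at least $b$, then its base, and hence the whole pyramid, lies in $T$. This proves the first claim. The pyramidion of $T$ has time $s+2$. If $s+2<\tau$, then the pyramids based on rows $s+2,\dots,\tau-1$ form the required chain.
\end{proof}

\subsection{Chinampas with Profits of Zero and One}

The \textbf{height} of a chinampa is its number of nonempty rows. We count chinampas of a given height up to translation, on a path long enough to hold them. The resulting numbers are those of \cite[Propositions 6.6 and 6.7]{chin}.

\begin{proposition}\label{prop:count}
For $h\ge0$, there are $(3h+2)2^{h-1}$ chinampas of profit zero and height $h+3$, and $(9h^2+27h+16)2^{h-3}$ chinampas of profit one and height $h+4$. The exponential generating functions are $(3x+1)e^{2x}$ and $(9x^2+18x+4)e^{2x}/2$, respectively.
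\end{proposition}

\begin{proof}
A pyramid of length four contains three of length three. By Lemma~\ref{lem:profit}, every run therefore has at most three vertices. The secondary vertices in such a run are consecutive: if both ends of a run of three are secondary, then their inputs include those of the middle vertex. By \eqref{eq:rows}, each nonempty row below the spike is thus a single run of two or three vertices, and the first has two.

To place a run of $q$ vertices under a run of $p$, we choose which $q-1$ consecutive vertices of the upper run are secondary. This gives $2,1,3,2$ choices for $(p,q)=(2,2),(2,3),(3,2),(3,3)$, respectively. Conversely, any sequence of choices defines a connected, non-redundant diagram, once we declare the other vertices primary. Its profit is one less than its number of rows of three.

For profit zero and height $h+3$, we make $h+1$ choices. The row of three is either the bottom row or one of $h$ others, which gives $2^h+3h\,2^{h-1}$ chinampas.

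For profit one and height $h+4$, we make $h+2$ choices. If the two rows of three are consecutive, then we obtain $2^{h+1}$ chinampas when one is the bottom row, and $3h\,2^h$ otherwise. If they are not consecutive, then the corresponding numbers are $3h\,2^{h-1}$ and $9\binom h2 2^{h-2}$. These add up to the stated value. The generating functions follow from $\sum_h \binom hk 2^{h-k}x^h/h!=x^ke^{2x}/k!$.
\end{proof}

\section{Conclusions}

In this paper, we deduced the classification of chinampas from a single exchange in a path. The proof in \cite{chin} passes through the growth and merging of pyramids, the spike, and the top pyramid, which requires the hypothesis on the profit. Here, one proposition suffices, the pyramids are specified in advance as the maximal ones, and the pyramid that receives each of them is exhibited. Non-redundancy serves only to recover the stimuli from the stack, and the sign of the profit plays no part in the classification.

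Our argument is restricted to paths. On a cycle, finitely many stimuli can keep the network firing forever, so a latest vertex need not exist. It would be interesting to find the corresponding description of those perpetual diagrams.

\end{document}
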